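\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\def\E{{\mathbb E}}
\def\R{{\mathbb R}}
\def\PP{{\mathbb P}}
\def\A{{\mathcal A}}
\def\F{{\mathcal F}}

\title[A short proof of the Lacker--Soret theorem]{A short proof of the Lacker--Soret theorem on consumption and investment under relative performance criteria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the theorem of Lacker and Soret on $n$ competing agents with CRRA utilities who consume and invest in lognormal stocks over a finite horizon. The theorem says that exactly one Nash equilibrium has constant investment and deterministic continuous consumption, both per unit of wealth, and it gives this equilibrium in closed form. One change of variables turns the first-order conditions into two linear systems. One tangent line inequality then shows that these conditions are necessary and sufficient, against all admissible deviations. The proof uses no Hamilton--Jacobi--Bellman equation, backward SDE or verification theorem, and logarithmic agents need no separate treatment. Under integrability assumptions, and with optimality understood type by type, the same argument applies to the mean field game.
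\end{abstract}

\maketitle

\section{Introduction}

In this paper, we give an elementary proof of the main theorem of Lacker and Soret \cite[Theorem 2.2]{LS}, who added consumption to the CRRA portfolio game of Lacker and Zariphopoulou \cite{LZ}. In their model, recalled in Section \ref{se:n}, each of $n$ agents faces a version of Merton's problem \cite{Merton} in a stock of her own. The stocks are correlated through a common noise, and each agent measures her consumption and terminal wealth against the geometric averages over the population. The theorem finds a Nash equilibrium in closed form and shows that it is the only one with constant investment and deterministic continuous consumption. We prove all of it, for the same parameters and the same class of possibly unbounded deviations.

The original proof finds a best response from a Hamilton--Jacobi--Bellman (HJB) equation in two state variables. An ansatz reduces this to a Bernoulli differential equation, and a second HJB equation covers logarithmic agents. Optimality is deduced from a verification theorem, the fixed point for investment is taken from \cite{LZ}, and the fixed point for consumption is a coupled system of nonlinear differential equations.

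Later treatments aim at more general models. Dianetti, Riedel and Stanca \cite{DRS} solve the $n$-agent and mean field games for Epstein--Zin preferences and bounded strategies, using backward SDEs of Bernoulli type. Fu \cite{Fu} and Fu and Horst \cite{FH} characterize mean field equilibria by backward SDEs, and so obtain uniqueness in classes that include random strategies. Jiang, Li, Wei and Zheng \cite{JLWZ} add jumps to the mean field game with a single type, and pass from the stochastic maximum principle to a Bernoulli equation. Forward utilities are studied in \cite{dRP}. The work closest to ours in method is that of Tanana \cite{Tanana}, who treats terminal wealth in a common complete market by duality and observes that, for CRRA agents, the first-order conditions are linear in logarithms.

Our argument has two ingredients, and both have a history. The first is the principle that a plan is optimal if its marginal utility is a state price density. It underlies the martingale method of \cite{CH,KLS}; see \cite{DS,KLSX} for incomplete markets. We prove the case we need in a few lines. The second is the quantity $y(t)=c(t)\exp\int_t^Tc(s)ds$, where $c$ is consumption per unit of wealth. It appears near the end of the original proof \cite[(32)--(33)]{LS}, and the device of averaging over the agents is also taken from \cite{LS,LZ}. What we add is the use of $y$ as the strategy from the outset. Each agent's marginal utility is then an explicit function of time multiplied by a geometric Brownian motion. Asking it to be a state price density for her own stock gives one linear equation for investment and one for $\log y$. These equations describe both the best response and the equilibrium, so no control problem is left to solve.

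Section \ref{se:n} states and proves the theorem, using only It\^o's formula and basic facts about martingales. Section \ref{se:mfg} carries the argument over to a continuum of agents. Section \ref{se:discussion} interprets the two equations and compares the proof with the original one.

\section{The $n$-agent game}\label{se:n}

Fix $T>0$ and independent Brownian motions $W^1,\dots,W^n,B$, with the filtration they generate. Agent $i$ trades a bond with zero interest rate and a stock $S^i$. She holds the fraction $\pi^i_t$ of her wealth $X^i_t$ in the stock and consumes at rate $c^i_tX^i_t$, so that
\begin{equation}\label{wealth}
\frac{dS^i_t}{S^i_t}=\mu_i\,dt+\nu_i\,dW^i_t+\sigma_i\,dB_t,\qquad
\frac{dX^i_t}{X^i_t}=\pi^i_t\,\frac{dS^i_t}{S^i_t}-c^i_t\,dt,\qquad X^i_0=x^i_0.
\end{equation}
The set $\A$ of admissible strategies consists of the progressively measurable processes $(\pi,c)$ with values in $\R\times(0,\infty)$ and $\E\int_0^T(\pi_t^2+c_t^2)dt<\infty$. Wealth is a stochastic exponential times $x_0^i>0$, so it stays positive.

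As in \cite{LS}, a hat denotes an arithmetic average over all $n$ agents and a bar a geometric one. For example, $\widehat{\sigma\pi}=\frac1n\sum_k\sigma_k\pi_k$ and $\overline{cX}_t=(\prod_kc^k_tX^k_t)^{1/n}$. Let $U(x;\delta)=x^{1-1/\delta}/(1-1/\delta)$ for $\delta\neq1$, and $U(x;1)=\log x$. The payoff of agent $i$ is
\begin{equation}\label{payoff}
J_i=\E\left[\int_0^TU\left(c^i_tX^i_t(\overline{cX}_t)^{-\theta_i};\delta_i\right)dt+\epsilon_iU\left(X^i_T\overline X_T^{-\theta_i};\delta_i\right)\right].
\end{equation}
Here $\delta_i$ is her risk tolerance, $\theta_i$ her competition weight, and $\epsilon_i$ the weight she gives to terminal wealth.

\begin{definition}
A profile of admissible strategies is an \emph{equilibrium} if no agent $i$ can increase $J_i$ by switching to another element of $\A$ while the others keep their strategies. A strategy is \emph{simple} if $\pi$ is a deterministic constant and $c:[0,T]\to(0,\infty)$ is deterministic and continuous. A \emph{strong equilibrium} is an equilibrium made of simple strategies.
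\end{definition}

We use the abbreviations
\begin{gather*}
\kappa_i=\theta_i(\delta_i-1),\qquad p_i=1-1/\delta_i,\qquad q_i=(1-\theta_i/n)p_i,\\
\Sigma_i=\sigma_i^2+\nu_i^2,\qquad D_i=\sigma_i^2+\nu_i^2(1+\kappa_i/n).
\end{gather*}
In this notation, \cite[Theorem 2.2]{LS} reads as follows.\footnote{Numbers in \cite{LS} refer to the arXiv version. Its theorem prints $\theta_i\in[0,T]$, a misprint for the range $[0,1]$ fixed in the description of the model.}

\begin{theorem}\label{thmN}
Let $n\ge2$. For each $i$, let $x^i_0,\delta_i,\epsilon_i,\mu_i>0$, $\theta_i\in[0,1]$, and $\sigma_i,\nu_i\ge0$ with $\sigma_i+\nu_i>0$. The game has exactly one strong equilibrium, namely
\begin{align}
\pi^{i,*}&=\frac{\delta_i\mu_i}{D_i}-\frac{\kappa_i\sigma_i}{D_i}\,\frac{\phi}{1+\psi},\label{pistar}\\
c^{i,*}_t&=\begin{cases}
\left(\frac1{\beta_i}+\left(\frac1{\lambda_i}-\frac1{\beta_i}\right)e^{-\beta_i(T-t)}\right)^{-1}&\text{if }\beta_i\neq0,\\
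(T-t+\lambda_i^{-1})^{-1}&\text{if }\beta_i=0.
\end{cases}\label{cstar}
\end{align}
The constants are
\begin{gather*}
\phi=\frac1n\sum_{k=1}^n\frac{\delta_k\mu_k\sigma_k}{D_k},\qquad
\psi=\frac1n\sum_{k=1}^n\frac{\kappa_k\sigma_k^2}{D_k},\\
\beta_i=\kappa_i\frac{\widehat{\delta\rho}}{1+\widehat\kappa}-\delta_i\rho_i,\qquad
\lambda_i=\epsilon_i^{-\delta_i}\left(\overline{\epsilon^\delta}\right)^{\kappa_i/(1+\widehat\kappa)},
\end{gather*}
where, with $s_i=\frac1n\sum_{k\neq i}\sigma_k\pi^{k,*}$,
\begin{equation}\label{rho}
\begin{split}
\rho_i=\frac{q_i(\mu_i-\theta_ip_i\sigma_is_i)^2}{2(1-q_i)\Sigma_i}
&+\frac{\theta_i^2p_i^2}{2}\Big(s_i^2+\frac1{n^2}\sum_{k\neq i}(\nu_k\pi^{k,*})^2\Big)\\
&-\frac{\theta_ip_i}{n}\sum_{k\neq i}\Big(\mu_k\pi^{k,*}-\frac12\Sigma_k(\pi^{k,*})^2\Big).
\end{split}
\end{equation}
In addition, $\frac1n\sum_{k=1}^n\sigma_k\pi^{k,*}=\phi/(1+\psi)$.
\end{theorem}

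These constants are well defined. The assumptions give $\kappa_i>-1$, and hence $\delta_i(1-q_i)=1+\kappa_i/n>0$, $D_i>0$ and $0\le\sigma_i^2/D_i\le1$. It follows that $1+\widehat\kappa>0$ and $1+\psi>0$. We also recover \cite[Corollary 2.3]{LS}.

\begin{corollary}[Single stock]\label{co:single}
Suppose in addition that $\mu_i=\mu$, $\sigma_i=\sigma$ and $\nu_i=0$ for all $i$. Put $\theta_{\mathrm{crit}}=(1+\widehat\kappa)/\widehat\delta$ and $d_i=\delta_i-\kappa_i/\theta_{\mathrm{crit}}$. Then
\[
\pi^{i,*}=\frac{\mu}{\sigma^2}\,d_i,\qquad \beta_i=\frac{\mu^2}{2\sigma^2}\,d_i(1-d_i).
\]
\end{corollary}

\begin{proof}[Proof of Theorem \ref{thmN}]
We begin with a change of variables. The formulas
\begin{equation}\label{cy}
y(t)=c(t)e^{\int_t^Tc(s)ds},\qquad c(t)=\frac{y(t)}{1+\int_t^Ty(s)ds}
\end{equation}
define mutually inverse maps on the positive continuous functions on $[0,T]$, because each integrates to $e^{\int_t^Tc}=1+\int_t^Ty$. We may thus describe a simple strategy $(\pi_k,c_k)$ by the pair $(\pi_k,y_k)$. For a simple profile, put $G^k_t=X^k_te^{-\int_t^Tc_k(s)ds}$. By \eqref{wealth},
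\begin{equation}\label{G}
\frac{dG^k_t}{G^k_t}=\pi_k\frac{dS^k_t}{S^k_t},\qquad c_k(t)X^k_t=y_k(t)G^k_t,\qquad X^k_T=G^k_T.
\end{equation}
Hence
\[
K^i_t:=\big(G^i_t\,\overline G_t^{\,\kappa_i}\big)^{-1/\delta_i}
\]
is a geometric Brownian motion whose constant coefficients depend on the profile only through $\pi_1,\dots,\pi_n$. Let $r_i$ be its drift rate, so that $e^{-r_it}K^i_t$ is a martingale.

\medskip\noindent\textbf{The best response:}
Fix $i$ and simple strategies for the other agents, and consider the equations
\begin{align}
D_i\pi_i+\kappa_i\sigma_i\,\widehat{\sigma\pi}&=\delta_i\mu_i,\label{A}\\
\log y_i(t)+\kappa_i\,\widehat{\log y}(t)&=-\delta_i\big(\log\epsilon_i+r_i(T-t)\big),\qquad t\in[0,T].\label{B}
\end{align}
Counting the averages, $\pi_i$ has coefficient $(1+\kappa_i/n)\Sigma_i>0$ in \eqref{A}, and $\log y_i(t)$ has coefficient $1+\kappa_i/n>0$ in \eqref{B}. So \eqref{A} determines $\pi_i$, and with it $r_i$, and then \eqref{B} determines a positive continuous $y_i$. We claim that \emph{this simple strategy is the unique best response of agent $i$ in $\A$, up to $dt\otimes d\PP$-null sets.}

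Form $X^i$ and $K^i$ with this strategy, and define the positive martingale $H_t=\epsilon_ie^{r_i(T-t)}K^i_t$. By \eqref{G} and \eqref{A},
\begin{equation}\label{price}
\frac{d}{dt}\langle\log H,\log S^i\rangle_t
=-\frac1{\delta_i}\Big(\Sigma_i\pi_i+\kappa_i\Big(\frac{\nu_i^2\pi_i}{n}+\sigma_i\widehat{\sigma\pi}\Big)\Big)=-\mu_i.
\end{equation}
By \eqref{G} and \eqref{B},
\begin{equation}\label{marginal}
H_t=\big(c_i(t)X^i_t\,(\overline{cX}_t)^{\kappa_i}\big)^{-1/\delta_i},\qquad
H_T=\epsilon_i\big(X^i_T\,\overline X_T^{\,\kappa_i}\big)^{-1/\delta_i}.
\end{equation}

Now let $(\tilde\pi,\tilde c)\in\A$ be any strategy of agent $i$, with wealth $\tilde X$. By the product rule and \eqref{price}, the drift of $H\tilde X$ is $H\tilde X(\tilde\pi\mu_i-\tilde c-\tilde\pi\mu_i)=-H\tilde c\tilde X$. Therefore
\[
\tilde M_t:=H_t\tilde X_t+\int_0^tH_s\tilde c_s\tilde X_s\,ds
\]
is a positive local martingale, and so a supermartingale. The corresponding process $M$ for $(\pi_i,c_i)$ is a martingale, since its Brownian integrands are constant multiples of the lognormal process $HX^i$, whose second moment is bounded on $[0,T]$. As $\tilde M_0=M_0$, we obtain
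\begin{equation}\label{budget}
\E[\tilde M_T]\le\E[M_T].
\end{equation}

For every $\delta_i>0$, including $\delta_i=1$, and every $x\in(0,\infty)^n$,
\[
\frac{\partial}{\partial x_i}U\big(x_i\overline x^{\,-\theta_i};\delta_i\big)=\Big(1-\frac{\theta_i}n\Big)\big(x_i\overline x^{\,\kappa_i}\big)^{-1/\delta_i}.
\]
This is strictly decreasing in $x_i$, because $1-\theta_i/n>0$ and $1+\kappa_i/n>0$. So the utility, as a function of $x_i$, lies below each of its tangent lines and touches it at one point only. Let $\tilde V$ and $V$ be the random variables inside the expectation \eqref{payoff} when agent $i$ uses $(\tilde\pi,\tilde c)$ and $(\pi_i,c_i)$, respectively. Her choice does not affect the wealth or consumption of the others. By \eqref{marginal}, the tangent lines at $c_i(t)X^i_t$ and $X^i_T$ therefore give
\begin{equation}\label{tangent}
\frac{\tilde V-V}{1-\theta_i/n}\le\int_0^TH_t\big(\tilde c_t\tilde X_t-c_i(t)X^i_t\big)dt+H_T\big(\tilde X_T-X^i_T\big)=\tilde M_T-M_T.
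\end{equation}
The variable $V$ is integrable, by lognormality. Hence \eqref{budget} and \eqref{tangent} show that $\E[\tilde V]$ is well defined, possibly $-\infty$, and at most $\E[V]$.

If $\E[\tilde V]=\E[V]$, then equality holds in \eqref{budget} and, almost surely, in \eqref{tangent}. The first equality makes $\tilde M$ a martingale. The second forces $\tilde c\tilde X=c_iX^i$ a.e.\ and $\tilde X_T=X^i_T$ a.s. The martingales $\tilde M$ and $M$ then have the same terminal value, so they coincide, and $\tilde X=X^i$. Thus $\tilde c=c_i$ a.e., and $\tilde\pi=\pi_i$ a.e.\ because $\Sigma_i>0$. This proves the claim.

\medskip\noindent\textbf{Completing the proof:}
Simple strategies that agree a.e.\ are equal. By the claim, a simple profile is therefore an equilibrium if and only if \eqref{A} and \eqref{B} hold for every $i$. Both systems are solved by one observation: for vectors $a,b,w,x\in\R^n$ with $1+\widehat{wb}\neq0$,
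\begin{equation}\label{linear}
x_i+b_i\widehat{wx}=a_i\ \text{ for all }i
\quad\Longleftrightarrow\quad
x_i=a_i-b_i\frac{\widehat{wa}}{1+\widehat{wb}}\ \text{ for all }i.
\end{equation}
Indeed, either side, multiplied by $w_i$ and averaged, gives $\widehat{wx}=\widehat{wa}/(1+\widehat{wb})$, and given this identity the two sides say the same thing.

For \eqref{A}, take $w_i=\sigma_i$, $a_i=\delta_i\mu_i/D_i$ and $b_i=\kappa_i\sigma_i/D_i$. Then $\widehat{wa}=\phi$ and $\widehat{wb}=\psi$, so the unique solution is \eqref{pistar}, and $\widehat{\sigma\pi}=\phi/(1+\psi)$. This fixes the $r_i$. For \eqref{B}, take $w_i=1$ and $b_i=\kappa_i$. The unique solution is
\begin{equation}\label{ystar}
y_i(t)=\lambda_ie^{\beta_i(T-t)},
\end{equation}
where $\beta_i$ is for the moment formed from the $r_k$ in place of the $\rho_k$. The second formula in \eqref{cy} turns \eqref{ystar} into \eqref{cstar}.

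Existence and uniqueness are now proved, and it remains to check that $r_i=\rho_i$. Write $K^i=(G^i)^{q_i-1}L$ with $L=\prod_{k\neq i}(G^k)^{-\theta_ip_i/n}$. The drift rate of $L$ is half the variance rate of $\log L$ plus the drift of $\log L$, and these are the last two terms of \eqref{rho}. Put $m_i=\mu_i-\theta_ip_i\sigma_is_i$, so that \eqref{A} reads $(1-q_i)\Sigma_i\pi_i=m_i$. The factor $(G^i)^{q_i-1}$ and its covariation with $L$ add
\begin{equation}\label{drift}
(q_i-1)m_i\pi_i+\frac12(q_i-1)(q_i-2)\Sigma_i\pi_i^2=\frac{q_im_i^2}{2(1-q_i)\Sigma_i}
\end{equation}
to the drift rate. This is the first term of \eqref{rho}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{co:single}]
Here $D_i=\sigma^2$, $\phi=\widehat\delta\mu/\sigma$ and $\psi=\widehat\kappa$, which gives $\pi^{i,*}$. Put $\eta=\mu^2/(2\sigma^2)$ and $(\Lambda x)_i=x_i+\kappa_i\widehat x$. By \eqref{linear}, $\Lambda$ is invertible, $\Lambda d=\delta$ and $\Lambda\beta=-\delta\rho$, with products taken componentwise. The process $\log G^k$ has drift $\eta(2d_k-d_k^2)$, and $\log K^i$ has variance rate $2\eta$ by \eqref{price}. As $\rho_i$ is the drift rate of $K^i$, we get $-\delta\rho=\eta\Lambda(2d-d^2)-\eta\delta=\eta\Lambda(d-d^2)$. Hence $\beta=\eta(d-d^2)$.
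\end{proof}

\section{The mean field game}\label{se:mfg}

The mean field counterpart of Theorem \ref{thmN} is stated in \cite[Section 3]{LS} with its proof omitted. We show here that the argument above gives a version of it. Our formulation differs from that of \cite{LS} in two ways: admissibility and optimality are required for each type separately, and integrability over types is made explicit.

Let the type $(x_0,\delta,\theta,\epsilon,\mu,\nu,\sigma)$ be a random vector that satisfies the restrictions of Theorem \ref{thmN} a.s., with $\log x_0$ integrable. Let $W$ and $B$ be Brownian motions, independent of each other and of the type, and let $(\F^B_t)$ be the filtration of $B$. Define $S$, $X$, $\kappa$, $p$ and $\Sigma$ as before, without the index. A \emph{simple population strategy} assigns measurably to each type a simple strategy $(\pi,c)$, in such a way that $\mu\pi$, $\Sigma\pi^2$ and $\sup_t|\log y(t)|$ are integrable. By \eqref{cy}, $\int_0^Tc\le\log(1+T)+\sup_t|\log y(t)|$, so we may define
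\[
\overline X_t=\exp\E[\log X_t\,|\,\F^B_t],\qquad \overline{cX}_t=\exp\E[\log(c(t)X_t)\,|\,\F^B_t].
\]

\begin{definition}\label{def:mf}
A simple population strategy is a \emph{strong mean field equilibrium} if, for almost every value of the type, the strategy assigned to it maximizes \eqref{payoff} over $\A$, with the processes $\overline X$ and $\overline{cX}$ held fixed.
\end{definition}

Put $\phi=\E[\delta\mu\sigma/\Sigma]$, $\psi=\E[\kappa\sigma^2/\Sigma]$, $s=\phi/(1+\psi)$ and $\pi^*=(\delta\mu-\kappa\sigma s)/\Sigma$, and let\footnote{This $\rho$ is the formal limit of \eqref{rho}. It agrees with the formula of \cite[Theorem 2.6]{DRS}, evaluated at time-additive preferences and zero discounting. In \cite[(37)]{LS}, the factor $\phi/(1+\psi)$ is misplaced in the term corresponding to $\E[\mu\pi^*]$.}
\begin{gather*}
\rho=\frac{(\delta-1)(\mu-\theta p\sigma s)^2}{2\Sigma}+\frac{\theta^2p^2s^2}{2}-\theta p\,\E\Big[\mu\pi^*-\frac12\Sigma(\pi^*)^2\Big],\\
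\beta=\kappa\frac{\E[\delta\rho]}{1+\E[\kappa]}-\delta\rho,\qquad
\log\lambda=\kappa\frac{\E[\delta\log\epsilon]}{1+\E[\kappa]}-\delta\log\epsilon.
\end{gather*}

\begin{theorem}
Suppose that $\log x_0$, $\kappa$, $\delta\log\epsilon$, $\delta\mu\sigma/\Sigma$, $\mu\pi^*$, $\Sigma(\pi^*)^2$ and $\delta\rho$ are integrable. Up to a null set of types, there is exactly one strong mean field equilibrium in the sense of Definition \ref{def:mf}. Its investment is $\pi^*$, and its consumption is \eqref{cstar} with $(\beta,\lambda)$ in place of $(\beta_i,\lambda_i)$.
\end{theorem}

\begin{proof}
Let the population use $(\pi,y)$, and define $G$ as before. The function $\overline y(t)=\exp\E[\log y(t)]$ is continuous by dominated convergence, and
\[
\overline G_t:=\exp\E[\log G_t\,|\,\F^B_t]=\overline G_0\exp\Big(t\,\E\big[\mu\pi-\tfrac12\Sigma\pi^2\big]+\E[\sigma\pi]B_t\Big).
\]
By \eqref{G}, $\overline{cX}_t=\overline y(t)\overline G_t$ and $\overline X_T=\overline G_T$. Fix a value of the type, and define a simple strategy $(\pi',y')$, with associated process $G'$, by
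\begin{equation}\label{MF}
\Sigma\pi'+\kappa\sigma\E[\sigma\pi]=\delta\mu,\qquad
\log y'(t)+\kappa\E[\log y(t)]=-\delta\big(\log\epsilon+r(T-t)\big),
\end{equation}
where $r$ is the drift rate of $K=(G'\,\overline G^{\,\kappa})^{-1/\delta}$. The martingale $H_t=\epsilon e^{r(T-t)}K_t$ then satisfies $d\langle\log H,\log S\rangle_t=-\mu\,dt$ and \eqref{marginal}. Since $\partial_xU(xz^{-\theta};\delta)=(xz^\kappa)^{-1/\delta}$, the proofs of \eqref{budget} and \eqref{tangent} and of their equality case apply with $1-\theta_i/n$ replaced by $1$. So $(\pi',y')$ is the unique best response of this type.

The equilibria are thus the simple population strategies that solve \eqref{MF} a.s.\ with $(\pi',y')=(\pi,y)$. We have $\psi>-1$ and $\E[\kappa]>-1$, and \eqref{linear} holds with expectations in place of hats. The first equation is therefore equivalent to $\pi=\pi^*$. Computation \eqref{drift}, with $q_i$ replaced by $p$ and $L=\overline G^{\,-\theta p}$, then gives $r=\rho$, and the second equation is equivalent to $y(t)=\lambda e^{\beta(T-t)}$. The integrability assumptions make this pair a simple population strategy.
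\end{proof}

\section{Discussion of the proof}\label{se:discussion}

Each of the two equations has a direct meaning. Up to the factor $1-\theta_i/n$, the martingale $H$ is agent $i$'s conditional expectation of her marginal utility of terminal wealth. Equation \eqref{A} says that $H$ prices her stock, and equation \eqref{B} says that $H$ is also her marginal utility of consumption. Neither consumption nor the weights $\epsilon_k$ enter \eqref{A}. This accounts for the observation in \cite{LS} that the equilibrium investment is the same as in the game without consumption. The long expression \eqref{rho} is the drift rate of $K^i$, and its value is not needed for existence or uniqueness.

In comparison with \cite{LS}, inequalities \eqref{budget} and \eqref{tangent} replace the two HJB equations and the verification theorem. They require no moment estimate for a deviating strategy, because $\tilde M$ is positive whatever the sign of the utility. The substitution \eqref{cy} replaces both the Bernoulli equation and the coupled differential system. The equivalence \eqref{linear} settles both fixed points, including the one that \cite{LS} takes from \cite{LZ}.

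As in \cite{LS}, the equilibrium is shown to be unique among simple profiles, while deviations range over all of $\A$. We make no claim about equilibria in random strategies; for the mean field game, see \cite{Fu,FH}.

\end{document}
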